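# A MUTATION–SELECTION ALGORITHM ON CONTINUOUS LANDSCAPES: GIBBS LAW AND CRITICAL HEIGHT FOR EVERY POPULATION SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mutation–selection algorithm of Rigal and Truffet, in which the mutation operator is fixed and only the selection pressure grows. On binary strings it is known to converge to the global maxima when the population size $\mu$ equals 1 or exceeds a critical value. We prove that every population size works if the search space is compact, the mutation graph is symmetric and connected, and the fitness $f$ is continuous and has an intermediate value property along mutations. This covers all continuous functions on a convex body with mutations uniform in a ball. It also covers binary functions which skip no fitness level, and arbitrary binary functions evaluated with a bounded noise of sufficient amplitude. Under these assumptions, for every $\mu$, (i) the best individual at equilibrium satisfies a large deviation principle with the Gibbs rate function $\mu\ln(\max f/f)$, and (ii) the pressure $\kappa\ln n$ gives convergence if $\kappa H_\mu<1$ and fails if $\kappa H_\mu>1$. The constant $H_\mu$ is Hajek's depth, computed with sums over $\mu$ consecutive points of a path. Convergence can fail without the intermediate value property, or if crossing over is added.

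*Keywords:* Freidlin–Wentzell theory; genetic algorithm; simulated annealing; critical population size

2020 Mathematics Subject Classification: Primary 60F10; Secondary 60J05; 90C59; 92D15

## 1. Introduction

Consider the problem of maximizing a continuous fitness function $f\colon E\to[1,\infty)$ on a compact set $E$, such as a set of binary strings or a box of real parameters. We write $h=\ln f$ and $h^*=\max h$.

For simulated annealing on a finite set, the asymptotic theory is explicit. The equilibrium is a Gibbs measure, and Hajek [8] showed that the admissible cooling schedules are determined by the depth of the deepest nonglobal optimum. A genetic algorithm is not reversible. Its equilibrium is described by a minimization over trees of populations, and need not favor the best solutions. The works closest to ours are the following.

- In [3] and [4] Cerf applied the theory of Freidlin and Wentzell [6] to genetic algorithms with vanishing mutation. He obtained convergence to the global maxima above a critical population size which depends on the problem.

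- In [5] François studied an exploration/selection algorithm on a finite graph, and described its critical height for sufficiently large populations.

- In [1] Albuquerque and Mazza, and in [12] Schmitt, obtained convergence on finite spaces by coupling a vanishing mutation rate with a growing selection pressure. Schmitt's results allow small populations. In population genetics a Gibbs law is classical when mutations are so rare that they fix one at a time (see [13]).

- In [11] Rigal and Truffet kept the mutation operator fixed and let parents compete with their offspring, so that the selection pressure $\ell$ is the only control parameter. On binary strings they proved convergence for $\mu=1$ and for $\mu\ge\mu^*$. They pointed out that their bound on $\mu^*$ can be impractically large, and conjectured that $\mu^*=1$ for some functions.

- On continuous spaces, Haario and Saksman [7] treated a single annealed point. Borghi and Pareschi [2] and Neto *et al.* [10] proved global convergence results for infinite-population limits of evolutionary algorithms.

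In this paper we determine the equilibrium rate function and the critical height of the algorithm of [11] for every $\mu\ge1$, under two assumptions. The first says that the mutation kernel is regular and that its graph is symmetric and connected. The second says that a fitness value lying between those of two neighbors is taken by a common neighbor. With real coding on a convex body and mutations uniform in a ball, both hold for every continuous $f$.

We prove that, on the logarithmic scale, the best individual at equilibrium has the Gibbs law proportional to $f^{\mu\ell}$ (see Theorem 1). The critical height is

$$H_\mu=\sup_{a\in E}\ \inf_{\gamma}\ \max_{t\in\mathbb Z}\ \sum_{s=t+1}^{t+\mu}\bigl(h(a)-h(\gamma_s)\bigr).\tag{1}$$

Here $\gamma$ runs over the mutation paths from $a$ to a global maximum. Paths may pause, and are extended by constants on both sides. This number gives the threshold for logarithmic schedules (see Theorem 2) and the exponential order of the search time (see Theorem 3). For $\mu=1$ it is Hajek's constant. In general, the population crosses a valley at the same exponential price as a chain of $\mu$ beads pulled along a path.

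For binary strings, we deduce that $\mu^*=1$ whenever a one-bit mutation never skips a value of $f$. The same holds for an arbitrary function if each offspring, which may then also be a copy of its parent, is evaluated with enough bounded noise (see Corollaries 1 and 2). All the results are asymptotic, with $E$, $f$, $\mu$, and the mutation kernel fixed.

The proof does not reverse trajectories of populations. From a trajectory we keep only one ancestral line and the best fitness of each generation. This gives a lower bound on its cost, and this bound is exactly reversible. The intermediate value property shows that the bound is attained by two kinds of moves: the whole population takes a step, or one explorer crosses a valley while the others wait. The explorer construction appears in [3] and [11], and is called stochastic tunneling in biology [9]. The new point is that nothing else is cheaper.

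The paper is organized as follows. Sections 2 and 3 describe the model. Section 4 computes the communication cost, and Section 5 studies the attractors and the critical height. The main theorems are proved in Section 6. Section 7 treats finite spaces and gives two counterexamples. Two transition estimates are proved in the appendices.

## 2. The population space

Let $E$ be a compact metric space, let $\nu$ be a probability measure on $E$ with full support, and let $f\colon E\to[1,\infty)$ be continuous. Put $\Delta=h^*-\min h$. Mutation is described by a function $\alpha\colon E\times E\to[0,\infty)$ such that

$$\int\alpha(a,b)\,\nu(\mathrm db)\le p_{\rm m}<1\quad\text{for all }a\in E.$$

We write $a\sim b$, and call $a$ and $b$ *neighbors*, if $a=b$ or $\alpha(a,b)>0$. A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_n)$ with $\gamma_{t-1}\sim\gamma_t$ for all $t$.

**Assumption 1.** The function $\alpha$ is bounded and lower semicontinuous, and $\alpha(a,a)>0$ unless $a$ is an isolated point. The relation $\sim$ is symmetric, and any two points are joined by a path.

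**Assumption 2.** If $a\sim b$, $\theta\in h(E)$, and $h(b)<\theta<h(a)$, then there exists a $z$ with $a\sim z\sim b$ and $h(z)=\theta$.

Both assumptions are in force except in Subsection 7.2.

**Example 1** (*Real coding*). Let $E\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\nu$ be uniform. With probability $p_{\rm m}\in(0,1)$, a parent produces an offspring by adding a vector uniform in an open ball centered at 0. Offspring outside $E$ are discarded. Both assumptions hold for every continuous $f$ and every radius, since $z$ can be found on the segment $[a,b]$.

**Example 2** (*Binary coding*). In [11], $E=\{0,1\}^L$, and with probability $p_{\rm m}\in(0,1)$ a parent produces an offspring by switching one uniformly chosen bit. We call $f$ *gradual* if no value of $f$ lies strictly between the values of two neighbors. Assumption 2 then holds trivially.

Any increasing function of an integer score which changes by at most 1 under a mutation is gradual. This class contains NP-hard problems. For instance, score a set of vertices of a graph by its size minus twice the matching number of the subgraph it induces. The best score is the independence number.

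**Example 3** (*Binary coding with noise*). Let $f_0\colon\{0,1\}^L\to[1,\infty)$ be arbitrary. Let $s>0$ be at least the largest change of $\ln f_0$ caused by switching one bit. Put
$$E=\{0,1\}^L\times[0,s],\qquad f(u,\xi)=f_0(u)e^{\xi}.$$
An offspring, produced with probability $p_{\rm m}\in(0,1)$, receives a string uniform among those at Hamming distance at most 1 from that of its parent, and a fresh uniform $\xi$. Thus each individual is evaluated once, at birth, with noise. For neighboring strings $u$ and $u'$, the intervals $\ln f_0(u)+[0,s]$ and $\ln f_0(u')+[0,s]$ intersect. Hence both assumptions hold.

By Assumption 1, the relation $\sim$ is open in $E\times E$. We can therefore cover $E$ by finitely many open sets $Q_1,\dots,Q_q$, in each of which all points are neighbors.

A population is a vector $x\in E^\mu$. We denote by $\hat h(x)$ and $\check h(x)$ the largest and smallest values of $h$ in $x$, and by $\beta(x)$ the first individual with value $\hat h(x)$. We put $\bar a=(a,\dots,a)$ and $\mathcal U(O)=\{\bar a:a\in O\}$. Finally, let
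$$w(a)=\mu\,(h^*-h(a)).$$

## 3. The perturbed process

The algorithm is a Markov chain $(X_n)$ on $E^\mu$, controlled by deterministic pressures $\ell(n)\ge0$. We write $\mathrm P_x$ for its law when $X_0=x$.

### 3.1. $X_n\to Z_n$: the mutation process

Independently, each parent $a$ in $X_n$ produces an offspring according to the subprobability measure $\alpha(a,b)\nu(\mathrm db)$, and otherwise produces none. The *pool* $Z_n$ is the list of the parents and their offspring. It has at most $2\mu$ members.

### 3.2. $Z_n\to X_{n+1}$: the selection process

The population $X_{n+1}$ consists of $\mu$ independent draws from $Z_n$, with probabilities proportional to $f^{\ell(n)}$.

### 3.3. The cost of a generation

Let $m_n=\hat h(X_n)$ and
$$V_n=\sum_{i=1}^\mu\bigl(\hat h(Z_{n-1})-h(X_n^i)\bigr).$$
Given the pool, selection has at most $\Gamma=(2\mu)^\mu$ outcomes. Under pressure $\ell$, the probability $p$ of an outcome of cost $V$ satisfies
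$$\Gamma^{-1}e^{-\ell V}\le p\le e^{-\ell V}.\tag{2}$$
Since $\hat h(Z_{n-1})\ge\max(m_{n-1},m_n)$, we also have
$$V_n\ge\mu(m_{n-1}-m_n)^++m_n-h(X_n^i)\quad\text{for every }i.\tag{3}$$

Below, the threshold implicit in 'for large $\ell$' depends only on the model and on the auxiliary parameters fixed beforehand. It does not depend on the initial population or on the sequence of pressures.

## 4. The communication cost

### 4.1. A reversible cost

Inequality (3), applied along an ancestral line, suggests the following definition.

**Definition 1.** A *ceiling* of a path $(\gamma_0,\dots,\gamma_n)$ is a real sequence $(m_0,\dots,m_n)$ with $m_t\ge h(\gamma_t)$ for all $t$, and with equality for $t=0$ and $t=n$. Its cost is
$$\sum_{t=1}^n\bigl[m_t-h(\gamma_t)+\mu(m_{t-1}-m_t)^+\bigr].$$
We denote by $c(a,b)$ the infimum of this cost over all paths from $a$ to $b$ and all their ceilings.

**Lemma 1.** *The function $c$ is continuous and satisfies the triangle inequality. We have $c(a,b)\ge(w(b)-w(a))^+$, with equality if $a\sim b$. Moreover, the function*
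$$A(a,b)=w(a)+c(a,b)$$
*is symmetric.*

*Proof.* Concatenation gives the triangle inequality. A ceiling descends by at least $h(a)-h(b)$ in total, which gives the lower bound. If $a\sim b$, the path $(a,b)$ attains it. Continuity follows, since close points are neighbors and $w$ is continuous. Reversing a path and its ceiling increases the cost by $\mu(m_n-m_0)=w(a)-w(b)$. This proves the symmetry. ∎

We write $c^*=\max c$.

### 4.2. Steps and tunnels

A *step* is a path $(a,b)$, with cost $\mu(h(a)-h(b))^+$. A *tunnel* is a path $(\gamma_0,\dots,\gamma_n)$, $n\ge2$, whose two ends have the same value $\theta$ and whose other points have smaller values. Its cost is $\sum_t(\theta-h(\gamma_t))$. Tunnels are allowed only if $\mu\ge2$. Steps and tunnels are called *moves*.

**Lemma 2.** *The number $c(a,b)$ is the infimum of the total costs of the successions of moves leading from $a$ to $b$.*

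*Proof.* Each move has a ceiling of the same cost. Conversely, fix a path. Among its ceilings of minimal cost, choose one which minimizes $\sum_t m_t$. Let $s<s'$ be successive indices at which $m_t=h(\gamma_t)$. If $s'=s+1$, this part of the path is a step.

Otherwise, divide $\{s+1,\dots,s'-1\}$ into maximal runs on which $m$ is constant. Each run can be shifted slightly up or down. Suppose that the value of a run differs from both adjacent values of $m$. The cost is then affine in the shift, and hence constant by minimality. Lowering the run contradicts the choice of $m$.

So each run either begins at $s+1$ and has value $m_s$, or ends at $s'-1$ and has value $m_{s'}$. If $m_s\ne m_{s'}$, lowering a run with the larger value would leave the total descent unchanged and reduce the cost. Therefore
$$m_t=\theta:=\min(m_s,m_{s'})\in h(E)\quad\text{for }s<t<s'.$$
Lowering all these values by a small $\varepsilon$ changes the cost by $\varepsilon(\mu-(s'-s-1))$. This must be positive, so $\mu\ge2$.

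If $h(\gamma_s)>\theta$, Assumption 2 lets us insert a point of value $\theta$ between $\gamma_s$ and $\gamma_{s+1}$. We do the same at the other end if $h(\gamma_{s'})>\theta$. This part of the path becomes a tunnel and at most one step, with unchanged cost. ∎

### 4.3. Asymptotic transition probabilities

The next two lemmas show that $c$ is the true communication cost.

**Lemma 3.** *Let $O$ be open, $b\in O$, and $\varepsilon>0$. There exist $T\ge1$ and $p>0$ such that, for every $\ell$, if all pressures are at most $\ell$ then*
$$\mathrm P_x(X_T\in\mathcal U(O))\ge p\,e^{-\ell(c(\beta(x),b)+\varepsilon)}\quad\text{for all }x\in E^\mu.$$

*Proof.* See Appendix A.

**Lemma 4.** *For every $\varepsilon>0$ there exists an $\eta>0$ such that, for large $\ell$, if all pressures are at least $\ell$ then*
$$\mathrm P_{\bar a}\Bigl(\max_{t\le e^{\eta\ell}}c(a,\beta(X_t))\ge v\Bigr)\le e^{-\ell(v-\varepsilon)}\quad\text{for all }a\in E,\ v\in\mathbb R.$$

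*Proof.* See Appendix B.

## 5. The critical height $H_\mu$

### 5.1. The set of stable attractors

Let $K$ be the set of *local maxima*, that is, of points which have no strictly better neighbor. On each set $K\cap Q_r$, the function $h$ is constant and $c$ vanishes. We can thus fix a $\delta_0>0$ such that no local maximum has its value in $[h^*-\delta_0,h^*)$.

**Lemma 5.** *There is a finite set $I\subseteq K$ such that $c(i,j)>0$ for distinct $i,j\in I$, and such that every $a\in E$ satisfies $c(a,i)=0$ for some $i\in I$.*

*Proof.* Call $b$ stable if $c(b,b')=0$ implies $h(b')=h(b)$. By Lemma 1 it then also implies $c(b',b)=0$. Stable points belong to $K$. On them, the relation $c=0$ is an equivalence relation with at most $q$ classes. Let $I$ contain one point of each class. For any $a$, a point which maximizes $h$ on the compact set $\{b:c(a,b)=0\}$ is stable. The result follows from the triangle inequality. ∎

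Let $\tau=|I|$ and $I^*=\{i\in I:h(i)=h^*\}$. If $c(a,i)=0$ then $h(i)\ge h(a)$. In particular,
$$h(a)\ge h^*-\delta_0\quad\Longrightarrow\quad c(a,i)=0\text{ for some }i\in I^*.\tag{4}$$

For a nonempty set $R\subseteq I$ and $j\in I$, define
$$B(j,R)=\min\max_{1\le s\le r}A(i_{s-1},i_s),\qquad D(R)=\max_{j\in I}\bigl(B(j,R)-w(j)\bigr).$$
The minimum is over the sequences $j=i_0,\dots,i_r$ in $I$ with $r\ge1$ and $i_r\in R$, repetitions being allowed. We have $B(j,R)\ge w(j)$, with equality if $j\in R$. The number $D(R)$ does not increase when $R$ grows.

### 5.2. The geometric formula

Define the *height* of a path, extended by constants on both sides, as
$$\max_t\sum_{s=t+1}^{t+\mu}(h^*-h(\gamma_s)).$$
Let $\Lambda(a)$ be the infimum of the heights of the paths from $a$ to a global maximum. Then (1) reads $H_\mu=\sup_a(\Lambda(a)-w(a))$.

**Lemma 6.** *We have $H_\mu=D(I^*)$.*

*Proof.* We first prove that
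$$\Lambda(a)=\inf\max_{1\le s\le r}A(a_{s-1},a_s),\tag{5}$$
where the infimum is over all sequences $a=a_0,\dots,a_r$ in $E$, $r\ge1$, which end at a global maximum.

Given such a sequence, join $a_{s-1}$ to $a_s$ by moves of total cost at most $c(a_{s-1},a_s)+\varepsilon$. Repeat each end of each move $\mu$ times. Any window of $\mu$ consecutive positions then lies within one move and its repeated ends. If this move starts at $u$, the sum over the window is at most $w(u)$ plus the cost of the move. Also, $w(u)$ is at most $w(a_{s-1})$ plus the cost of the moves from $a_{s-1}$ to $u$. So the sum is at most $A(a_{s-1},a_s)+\varepsilon$.

Conversely, take a path $\gamma$. In each window choose an index at which $h(\gamma_s)$ is maximal. Let $p$ and $p'$ be the indices chosen in two successive windows, named so that $h(\gamma_p)\le h(\gamma_{p'})$. Let $J$ be the window of $p$. All indices strictly between $p$ and $p'$ belong to $J$. Using the ceiling $h(\gamma_p)$ at these indices, we obtain
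$$A(\gamma_p,\gamma_{p'})\le w(\gamma_p)+\sum_{s\in J}\bigl(h(\gamma_p)-h(\gamma_s)\bigr)=\sum_{s\in J}\bigl(h^*-h(\gamma_s)\bigr).$$
Since $A$ is symmetric, (5) follows.

If $c(a,i)=c(a',i')=0$, Lemma 1 gives $A(i,i')\le A(i,a')=A(a',i)\le A(a',a)$. Thus the points in (5) may be replaced by points of $I$, and $\Lambda(j)=B(j,I^*)$ for $j\in I$. Finally, if $c(a,j)=0$ with $j\in I$, then
$$\Lambda(a)\le\max(w(a),\Lambda(j))\quad\text{and}\quad w(j)\le w(a).\tag{6}$$
So the supremum defining $H_\mu$ is attained on $I$. ∎

**Proposition 1.** *Let $r_E$ be the diameter of the graph $(E,\sim)$. For all $\mu\ge1$,*
$$H_\mu\le H_{\mu+1}\le\frac{\mu+1}{\mu}H_\mu\quad\text{and}\quad H_\mu\le r_E\Delta<\infty.$$

*Proof.* A shortest path has at most two points in each $Q_r$, so $r_E<2q$. Using such a path in (1) gives the last bound. The function $A/\mu$ is nonincreasing in $\mu$, so by (5) the same is true of $H_\mu/\mu$.

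For the first inequality, let $I$, $w$, and $\Lambda$ refer to the size $\mu$. We show that $\Lambda(j)\le w(j)+H_{\mu+1}$ for $j\in I$, by induction in decreasing order of $h(j)$. This is clear on $I^*$.

For $j\notin I^*$, take a path to a global maximum along which all sums of $\mu+1$ consecutive terms $h(j)-h(\gamma_s)$ are at most $H_{\mu+1}+\varepsilon$. Stop it at the first point $b$ with $h(b)>h(j)$. The terms before $b$ are nonnegative, so the stopped path has height at most $w(j)+H_{\mu+1}+\varepsilon$. By (6) and the induction hypothesis, $\Lambda(b)\le w(j)+H_{\mu+1}$. It remains to repeat $b$ $\mu$ times and continue along a nearly optimal path. ∎

### 5.3. The chain observed near the attractors

Fix a small $\varepsilon>0$, less than every $c(i,j)$ with $i\ne j$ in $I$, and put $\varepsilon'=3\tau\varepsilon$. Choose disjoint open sets $O_i\ni i$, $i\in I$, on which $c(i,\cdot)$ and $c(\cdot,i)$ are at most $\varepsilon/4$. Choose any $\eta\in(0,\min(\varepsilon,\frac12))$ which is admissible in Lemma 4 for $\varepsilon/4$ and satisfies $\eta(c^*+\varepsilon)\le\varepsilon/4$.

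Given the pressures and a starting time $t_0$, define
$$T_k=\lceil e^{\eta\ell(t_k)/2}\rceil,\qquad t_{k+1}=t_k+2T_k.$$
A *visit* is a time at which the population belongs to one of the sets $\mathcal U(O_i)$. Let $\sigma_k$ be the first visit in the $k$th window $[t_k,t_k+T_k]$, and let $Y_k$ be the corresponding $i$. If this window or an earlier one contains no visit, put $Y_k=\partial$ and $\sigma_k=t_k+T_k$ instead. Let $\mathcal G_k$ be the history up to time $\sigma_k$.

**Lemma 7.** *For large $\ell$, suppose that the pressures on $[t_k,t_{k+2}]$ lie in $[\ell,(1+\eta)\ell]$. Then $t_{k+2}-t_k\le e^{\eta\ell}$. Each of the windows $k$ and $k+1$, given its past, contains no visit with probability at most $\exp(-e^{\eta\ell/4})$. Moreover, for $i,j\in I$ and $v\in\mathbb R$, on the event $\{Y_k=i\}$,*
$$\mathrm P\Bigl(\max_{\sigma_k\le t\le t_{k+2}}c(i,\beta(X_t))\ge v\Bigm|\mathcal G_k\Bigr)\le e^{-\ell(v-\varepsilon/2)},\tag{7}$$
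$$e^{-\ell(c(i,j)+\varepsilon)}\le\mathrm P(Y_{k+1}=j\mid\mathcal G_k)\le e^{-\ell(c(i,j)-\varepsilon)}.\tag{8}$$

*Proof.* The first claim follows from $\eta<\frac12$. Apply Lemma 3 to each $O_j$, with error $\eta/8$. By Lemma 5, from any population a visit occurs within a bounded number of generations with probability at least $pe^{-3\eta\ell/16}$. A window has length at least $e^{\eta\ell/2}$, so the Markov property gives the second claim.

Lemma 4 gives (7), and (7) gives the upper bound in (8).

By Lemma 3, the chain reaches $\mathcal U(O_j)$ a fixed number of generations after $\sigma_k$, and hence before $t_{k+1}$, with probability at least
$$p\,e^{-(1+\eta)\ell(c(i,j)+3\varepsilon/8)}\ge p\,e^{-\ell(c(i,j)+5\varepsilon/8)}.$$
By Lemma 4, it then enters another set $\mathcal U(O_{j'})$ before $t_{k+2}$ with probability at most $e^{-\varepsilon\ell/4}$. The next window contains a visit with probability tending to 1. This gives the lower bound in (8). ∎

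The process $(Y_k)$ need not be Markovian, but the exponents in (8) are reversible. We use this to build a Lyapunov function.

Let $R_0=R$ be a nonempty subset of $I$. As in Prim's algorithm for spanning trees, define successively
$$b_r=\min\{A(i,j):i\in R_{r-1},\ j\in I\setminus R_{r-1}\}.$$
Let $j_r\notin R_{r-1}$ attain this minimum, and put $R_r=R_{r-1}\cup\{j_r\}$. Set $g_\ell=0$ on $R\cup\{\partial\}$, and
$$g_\ell(j_r)=\sum_{s=1}^r e^{\ell(b_s-3s\varepsilon)}.\tag{9}$$

**Lemma 8.** *We have $B(j_r,R)=\max_{s\le r}b_s$. For large $\ell$,*
$$e^{\ell(B(j,R)-\varepsilon')}\le g_\ell(j)\le e^{\ell B(j,R)}\quad\text{for }j\in I\setminus R.$$
*Under the hypothesis of Lemma 7, on $\{Y_k=i\}$,*
$$\mathrm E[g_\ell(Y_{k+1})-g_\ell(Y_k)\mid\mathcal G_k]\le\begin{cases}e^{\ell w(i)}&\text{if }i\in R,\\-e^{\ell(w(i)-\varepsilon')}&\text{if }i\in I\setminus R.\end{cases}$$

*Proof.* A sequence from $j_r$ to $R$ must enter each set $R_{s-1}$, $s\le r$, from outside. Hence $B(j_r,R)\ge\max_{s\le r}b_s$. The reverse inequality follows by induction on $r$. The bounds on $g_\ell$ follow.

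Let $i=j_r$, or let $i\in R$ and $r=0$. Only a jump to some $j_{r'}$ with $r'>r$ increases $g_\ell$. For $r<s\le r'$ we have $w(i)+c(i,j_{r'})\ge b_s$. By (8), these jumps contribute at most
$$\tau^2e^{\ell(w(i)-(3r+2)\varepsilon)}$$
to the expectation. This settles the case $r=0$.

If $r\ge1$, the symmetry of $A$ provides an $i'\in R_{r-1}$ with $c(i,i')=b_r-w(i)$. The jump to $i'$ contributes at most $-e^{\ell(w(i)-(3r+1)\varepsilon)}$. This term dominates, and $3r+1<3\tau$. ∎

**Lemma 9.** *For large $\ell$, suppose that all pressures lie in $[\ell,(1+\eta)\ell]$. Let $\Theta\ge e^{-\ell}$ be such that $\mathrm P(Y_k=i)\le\Theta e^{-\ell w(i)}$ for all $i\in R$ and $k\ge0$. Then*
$$\mathrm P(Y_k=j)\le\Theta\,e^{-\ell(w(j)-3\tau\varepsilon')}\quad\text{for all }j\in I\text{ and }k\ge e^{\ell(D(R)+2\varepsilon')}.$$

*Proof.* Suppose that $R\ne I$, and that the hypothesis holds for $k\ge k_0$. Put $u_k=\mathrm E\,g_\ell(Y_k)$ and $\rho=e^{-\ell(D(R)+\varepsilon')}$. By Lemma 8,
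$$u_{k+1}\le(1-\rho)u_k+\tau\Theta\quad\text{for }k\ge k_0.$$
Since $e^{-\ell^2}\max g_\ell\le\Theta$ for large $\ell$, we obtain $u_k\le2\tau\Theta/\rho$ for $k\ge k_0+\ell^2/\rho$.

Choose a $j\notin R$ with $B(j,R)-w(j)=D(R)$. For the same values of $k$,
$$\mathrm P(Y_k=j)\le u_k/g_\ell(j)\le\Theta e^{3\varepsilon'\ell}e^{-\ell w(j)}.$$
From then on, the hypothesis holds for $R\cup\{j\}$ and $\Theta e^{3\varepsilon'\ell}$. Since $D(R\cup\{j\})\le D(R)$, fewer than $\tau$ repetitions give the result. ∎

## 6. Convergence to the global maxima of $f$

### 6.1. The homogeneous algorithm

**Proposition 2.** *For every $\zeta>0$ there exists an $\eta>0$ such that, for large $\ell$, if the pressures up to time $n$ lie in $[\ell,(1+\eta)\ell]$ and $n\ge e^{\ell(H_\mu+\zeta)}$, then*
$$\mathrm P_x\bigl(w(\beta(X_n))\ge v\bigr)\le e^{-\ell(v-\zeta)}\quad\text{for all }x\text{ and }v.$$

*Proof.* We may assume that $v\le\mu\Delta$ and that the pressure is constant after time $n$. Take $\varepsilon$ small compared with $\zeta$, and start the observations at $t_0=n-\lceil e^{\ell(H_\mu+\zeta)}\rceil$. Define $k$ by $t_{k+1}\le n<t_{k+2}$. Then $k\ge e^{\ell(H_\mu+2\varepsilon')}$.

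By Lemma 6, we can apply Lemma 9 at this $k$ with $R=I^*$ and $\Theta=1$. Since $w(b)\ge v$ implies $c(i,b)\ge v-w(i)$, inequality (7) bounds the required probability by
$$\mathrm P(Y_k=\partial)+\sum_{i\in I}e^{-\ell(w(i)-3\tau\varepsilon')}e^{-\ell(v-w(i)-\varepsilon/2)}.$$
The first term is at most $(k+1)\exp(-e^{\eta\ell/4})$, which is negligible. ∎

We can now identify the equilibrium.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mu\ge1$. For each constant pressure $\ell$, the chain has a unique invariant probability measure $\pi_\ell$. For every closed set $F\subseteq E$ and every open set $O\subseteq E$,*
$$\limsup_{\ell\to\infty}\frac1\ell\ln\pi_\ell(\beta(x)\in F)\le-\inf_{a\in F}\ \mu\ln\frac{\max f}{f(a)},$$
$$\liminf_{\ell\to\infty}\frac1\ell\ln\pi_\ell(\mathcal U(O))\ge-\inf_{a\in O}\ \mu\ln\frac{\max f}{f(a)}.$$
*Moreover, for every $\delta>0$, $\pi_\ell(\check h\le h^*-\delta)$ tends to 0 exponentially fast.*

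*Proof.* Fix $b\in E$. Take $N=\{b\}$ if $b$ is isolated. Otherwise take an open set $N\ni b$ such that $\alpha$ is bounded away from 0 on $N\times N$. By Lemma 3, the chain is in $\mathcal U(N)$ at a fixed time with probability bounded below. In the second case, the law after one more generation dominates a fixed multiple of the image of $\nu|_N$ under $a\mapsto\bar a$. In both cases Doeblin's condition holds, so $\pi_\ell$ exists and is unique.

The upper bound is Proposition 2 applied to the stationary chain. By (2) and (3),
$$\mathrm P\bigl(\hat h(X_n)-\check h(X_n)\ge\delta/2\bigr)\le\Gamma e^{-\ell(n-1)\delta/2},\tag{10}$$
where $\ell(n-1)$ is the pressure at time $n-1$. This gives the last assertion.

For the lower bound, let $a\in O$, and choose $i\in I$ with $c(a,i)=0$. For the stationary chain, the hypothesis of Lemma 9 holds with $R=\{i\}$ and
$$\Theta=\max\bigl\{(T_0+1)\,\pi_\ell(\mathcal U(O_i))\,e^{\ell w(i)},\ e^{-\ell}\bigr\}.$$
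At $k=\lceil e^{\ell(D(\{i\})+2\varepsilon')}\rceil$ we obtain
$$\tfrac12\le\mathrm P(Y_k\ne\partial)\le\tau\Theta e^{3\tau\varepsilon'\ell}.$$
For small $\varepsilon$ and large $\ell$ this excludes $\Theta=e^{-\ell}$. Hence $\pi_\ell(\mathcal U(O_i))\ge e^{-\ell(w(i)+4\tau\varepsilon')}$. By stationarity and Lemma 3,
$$\pi_\ell(\mathcal U(O))\ge p\,e^{-\ell(w(i)+c(i,a)+4\tau\varepsilon'+\varepsilon)}.$$
Finally, $w(i)+c(i,a)=A(a,i)=w(a)$, and $\varepsilon$ is arbitrarily small. ∎

### 6.2. The deepest trap

The next lemma shows that the time scale in Proposition 2 cannot be shortened.

**Lemma 10.** *Suppose that $H_\mu>0$, and let $i_0\in I$ satisfy $B(i_0,I^*)-w(i_0)=H_\mu$. Let $\varepsilon$ be small enough. Suppose that the pressures are nondecreasing, and put $\ell_k=\ell(t_k)$. If $\ell_0$ is large, $\ell_{k+2}\le(1+\eta)\ell_k$ for all $k$, and $X_{t_0}\in\mathcal U(O_{i_0})$, then for all $n\ge1$,*
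$$\mathrm P\Bigl(\max_{t_0\le t\le t_n}\hat h(X_t)\ge h^*-\delta_0\Bigr)\le2\sum_{k<n}e^{-\ell_k(H_\mu-2\varepsilon')}.$$

*Proof.* Put $A^*=w(i_0)+H_\mu$ and
$$\Pi=\{j\in I:B(j,\{i_0\})<A^*\}.$$
This set contains $i_0$ and, since $A$ is symmetric, is disjoint from $I^*$. For $j\in\Pi$ and $j'\in I\setminus\Pi$ we have $c(j,j')\ge A^*-w(j)$. By (4), we also have $c(j,b)\ge A^*-w(j)$ whenever $h(b)\ge h^*-\delta_0$.

Say that an *escape* occurs at stage $k$ if $Y_{k+1}\notin\Pi$, or if $\hat h(X_t)\ge h^*-\delta_0$ for some $t\in[\sigma_k,\sigma_{k+1}]$. By Lemma 7, on $\{Y_k=j\}$ with $j\in\Pi$, its conditional probability is at most
$$e^{-\ell_k(A^*-w(j)-\varepsilon')}.\tag{11}$$

Take $\varepsilon$ so small that $B(j,\{i_0\})\le A^*-2\varepsilon'$ on $\Pi$. Let $g_\ell$ be given by (9) with $R=\{i_0\}$. For $j\in\Pi$, the quantity $e^{-\ell(A^*-2\varepsilon')}g_\ell(j)$ is then nonincreasing in $\ell$. Put $G_k=1$ if an escape has occurred before stage $k$, and otherwise put
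$$G_k=e^{-\ell_k(A^*-2\varepsilon')}g_{\ell_k}(Y_k).$$

Suppose that no escape has occurred before stage $k$. If $Y_k\ne i_0$, the negative drift in Lemma 8 compensates (11), so $\mathrm E[G_{k+1}-G_k\mid\mathcal G_k]\le0$. If $Y_k=i_0$, this expectation is at most $2e^{-\ell_k(H_\mu-2\varepsilon')}$. Since $G_0=0$ and the required probability is at most $\mathrm E\,G_n$, the lemma follows. ∎

### 6.3. The cooling schedule and the search time

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mu\ge1$. Let $\ell(n)$ be nondecreasing, with $\ell(n)/\ln n\to\kappa\in(0,\infty)$.*

(i) *If $\kappa H_\mu<1$ then, for every $\delta>0$,*
$$\sup_x\mathrm P_x\bigl(\hat h(X_n)\le h^*-\delta\bigr)\le n^{-\kappa\mu\delta+o(1)}\quad\text{and}\quad\sup_x\mathrm P_x\bigl(\check h(X_n)\le h^*-\delta\bigr)\to0.$$

(ii) *If $\kappa H_\mu>1$ then, for every $x$,*
$$\mathrm P_x\bigl(\hat h(X_n)<h^*-\delta_0\text{ for all large }n\bigr)>0.$$

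*Proof.* (i) Take any $\zeta>0$ with $\kappa(H_\mu+\zeta)<1$. For large $n$, Proposition 2 applies to the chain between times $\lfloor n/2\rfloor$ and $n$, with $\ell=\ell(\lfloor n/2\rfloor)$ and $v=\mu\delta$. Letting $\zeta\to0$ gives the first claim. The second follows from (10).

(ii) Choose $\varepsilon$ and $\eta$ so small that, in addition, $\kappa(H_\mu-2\varepsilon')>1$ and $\kappa\eta<1$. If $t_0$ is large then $T_k\le t_k$ for all $k$, so the conditions on the pressures in Lemma 10 hold. For large $t_0$ we also have
$$2\sum_{n\ge t_0}e^{-\ell(n)(H_\mu-2\varepsilon')}<1.$$
By Lemma 3, $\mathrm P_x(X_{t_0}\in\mathcal U(O_{i_0}))>0$. Lemma 10 completes the proof. ∎

By Proposition 1, any $\kappa>0$ with $\kappa r_E\Delta<1$ works for all population sizes at once.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mu\ge1$ and $0<\delta\le\delta_0$. Under the constant pressure $\ell$, let $S_\delta$ be the first time at which $\hat h(X_n)\ge h^*-\delta$. Then*
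$$\lim_{\ell\to\infty}\frac1\ell\ln\Bigl(1+\sup_x\mathrm E_xS_\delta\Bigr)=H_\mu.$$

*Proof.* Let $0<\zeta<\mu\delta$. By Proposition 2, for large $\ell$ each period of $\lceil e^{\ell(H_\mu+\zeta)}\rceil$ generations succeeds with conditional probability at least $\frac12$. This gives the upper bound.

If $H_\mu>0$, start from $\bar i_0$ and apply Lemma 10 with $t_0=0$ and $n=\lfloor e^{\ell(H_\mu-2\varepsilon')}/4\rfloor$. Then $S_\delta>n$ with probability at least $\frac12$. This gives the lower bound. ∎

These results measure what a population brings. Since $H_\mu\ge H_1$, it does not reduce the exponential order of the worst-case search time at a given pressure. It does multiply the equilibrium rate function by $\mu$, while $H_\mu$ stays bounded.

## 7. The particular case of finite spaces

For a finite $E$ we use the following facts from [6, Chapter 6] and [14], in the form employed in [11].

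- The virtual energy $\mathcal W$ satisfies $-\ell^{-1}\ln\pi_\ell(x)\to\mathcal W(x)-\min\mathcal W$. Its set of minimizers $\mathcal W^*$ cannot be left by a transition of cost 0.
- The attractors are the closed communicating classes for the transitions of cost 0. Let $V'$ be the least total cost of a trajectory between two attractors. Up to a common constant, the value of $\mathcal W$ on an attractor is the least $V'$-weight of a tree on the attractors directed towards it.
- There is a constant $H'\ge0$ such that, for pressures increasing to $\infty$, we have $\sup_x\mathrm P_x(X_n\notin\mathcal W^*)\to0$ if and only if $\sum_ne^{-H'\ell(n)}=\infty$.

### 7.1. Binary strings

Call a population *optimal* if all its individuals are global maxima.

**Corollary 1.** *Let $f$ be gradual, as in Example 2. For every $\mu\ge1$ and every $a$,*
$$\mathcal W(\bar a)-\min\mathcal W=\mu\ln(\max f/f(a)),$$
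*and $\mathcal W^*$ contains only optimal populations. Thus $\mu^*=1$. For pressures increasing to $\infty$, the probability that $X_n$ is optimal tends to 1 from every initial population if and only if $\sum_ne^{-H_\mu\ell(n)}=\infty$.*

*Proof.* The first assertions follow from Theorem 1. From an optimal population, one generation leads to a uniform optimal population, and hence into $\mathcal W^*$, with probability at least $\Gamma^{-1}$. The probability of leaving $\mathcal W^*$ in one generation tends to 0. So convergence to the optimal populations is equivalent to convergence to $\mathcal W^*$. Theorem 2 then forces $H'=H_\mu$. ∎

**Corollary 2.** *Let $f_0$ be arbitrary, and let the noise be as in Example 3. For every $\mu\ge1$ and every string $u$,*
$$\frac1\ell\ln\pi_\ell\bigl(\beta(x)\in\{u\}\times[0,s]\bigr)\to-\mu\ln\frac{\max f_0}{f_0(u)}.$$
*If $\ell(n)=\kappa\ln(n+1)$ with $0<\kappa L(s+\ln\max f_0)<1$, then the probability that all the strings in $X_n$ maximize $f_0$ tends to 1.*

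*Proof.* The set $\{u\}\times[0,s]$ is open and closed, so Theorem 1 gives the limit. Here $r_E=L$ and $\Delta\le s+\ln\max f_0$. Apply Proposition 1 and Theorem 2(i), with $\delta$ smaller than the gap below the maximum of $\ln f_0$. ∎

### 7.2. Two counterexamples

**Example 4** (*Assumption 2 cannot be dropped*). Let $E=\{1,\dots,6\}$, with mutation to adjacent integers. Let $\mu=2$ and $h=(10,0,0,6,0,9)$. The attractors are $\bar1$, $\bar4$, and $\bar6$. Steps give $V'(\bar1,\bar4)\le20$, and one explorer gives $V'(\bar4,\bar6)\le6$. So some tree directed towards $\bar6$ has weight at most 26.

By (3), $V'\ge c$. A ceiling which starts at a level at least $\theta$ pays at least $\theta$ to pass over one point of value 0, and at least $2\theta$ to pass over two. Hence
$$V'(\bar4,\bar6)\ge6,\qquad V'(\bar4,\bar1)\ge12,\qquad V'(\bar6,\bar1)\ge21.$$

On a trajectory from $\bar6$ to $\bar4$, consider the first population which contains 5. It is either $\bar5$, which costs 18, or it consists of 5 and 6, which costs 9. In the second case the best value must still fall from 9 to 6, which costs 6 more. Thus $V'(\bar6,\bar4)\ge15$.

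Every tree directed towards $\bar1$ therefore has weight at least 27, and $\pi_\ell(\bar1)\to0$.

**Example 5** (*Crossing over cannot be added*). Let $\mu\ge2$, $r=2\mu+2$, and $L=4r+2$. Let $|u|$ be the number of ones in $u\in\{0,1\}^L$, and put
$$h(u)=\min\bigl(\bigl||u|-r\bigr|,\ r+1\bigr).$$
Then $f=e^h$ is gradual. Modify Example 2 so that each offspring may also be produced, with a fixed positive probability, by uniform crossing over of two randomly chosen parents.

There are two attractors: $\bar0$, of value $r$, and a class of optimal populations. This class contains a population with two complementary strings, since individuals move at no cost on the connected plateau $\{|u|\ge L/2\}$. Crossing over can then create the string 0, and selecting it $\mu$ times costs $\mu$.

In the other direction, one generation takes the largest number of ones in the population from $k$ to at most $\max(2k,k+1)$. So a trajectory from $\bar0$ to the plateau contains an individual with $r/2\le|u|\le r$, whose value is at most $r/2$. By (3), the trajectory costs at least $r/2=\mu+1$. Hence $\pi_\ell(\bar0)\to1$, although 0 is not a global maximum.

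## 8. Conclusion

Under Assumptions 1 and 2, the mutation–selection algorithm has no critical population size. Its equilibrium rate function is $\mu\ln(\max f/f)$ and its critical height is given by (1). We have not settled the boundary case $\kappa H_\mu=1$ on infinite spaces, and our estimates are not uniform in the dimension or in $\mu$. It would also be interesting to know whether the Gibbs law persists when the mutation radius decreases with the pressure.

## Appendix A. Proof of Lemma 3

Fix $a\in E$. By Lemma 2 there is a succession of moves from $a$ to $b$ of cost at most $c(a,b)+\varepsilon/3$. After deleting pauses, it forms a path $(\gamma_0,\dots,\gamma_n)$ with $\alpha(\gamma_{t-1},\gamma_t)>0$ for all $t$.

Take $\zeta>0$ with $2\mu n\zeta\le\varepsilon/3$. Choose open sets $N_t\ni\gamma_t$ such that

- $\alpha$ is bounded away from 0 on $N_{t-1}\times N_t$, and $|h-h(\gamma_t)|\le\zeta$ on $N_t$;
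- $N_n\subseteq O$, and $|c(\cdot,b)-c(a,b)|\le\varepsilon/3$ on $N_0$.

Suppose that $\beta(x)\in N_0$, and consider the following event. In the first generation there is no offspring, and all draws pick $\beta(x)$. This costs nothing. Then, for $t=1,\dots,n$, the first parent has an offspring in $N_t$ and the other parents have none. If $\gamma_t$ ends a move, all draws pick this offspring. If $\gamma_t$ is inside a tunnel, the first draw picks the offspring and the other draws pick the second parent, which remains at the entrance of the tunnel.

Up to an error of at most $2\mu\zeta$, the cost of such a generation is

- $\mu(h(\gamma_{t-1})-h(\gamma_t))^+$ for a step;
- $\theta-h(\gamma_t)$ inside a tunnel of level $\theta$;
- 0 at the end of a tunnel.

The total cost is thus at most $c(\beta(x),b)+\varepsilon$. The prescribed mutations have probabilities bounded below, because $\nu$ has full support and $p_{\rm m}<1$. By (2), the required inequality holds at time $n+1$ whenever $\beta(x)\in N_0$.

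Finitely many of the sets $N_0$ cover $E$. We obtain a common time $T$ by appending generations without offspring. ∎

## Appendix B. Proof of Lemma 4

Only $0<v\le c^*$ needs consideration. A union bound over the selection outcomes would lose a factor $\Gamma$ per generation. The main task is therefore to show that many cheap generations cannot add up to a large descent.

### B.1. Times of order $\ell$

We first prove that, for all $C,\varepsilon>0$ and large $\ell$,
$$\mathrm P_{\bar a}\Bigl(\max_{t\le C\ell}c(a,\beta(X_t))\ge v\Bigr)\le e^{-\ell(v-\varepsilon)}.\tag{12}$$

Fix a small $\zeta>0$. Choose $M>0$ with $C\Gamma e^{-\zeta M}\le\zeta$, and put $d=M/\ell$.

*Heavy generations.* Call generation $t$ heavy if $V_t>d$. Let $\Sigma$ be the total cost of the heavy generations up to time $C\ell$. By (2), the conditional expectation of $\exp((1-\zeta)\ell V_t\mathbf 1_{\{V_t>d\}})$ given the past is at most $1+\Gamma e^{-\zeta M}$. Hence
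$$\mathrm P(\Sigma\ge u)\le e^{\zeta\ell-(1-\zeta)\ell u}.\tag{13}$$

*Small descents.* For $\chi>0$, let $\mathcal A$ be the finite set of values $\theta$ with $\nu(h=\theta)\ge\chi$. For small $d$,
$$\sup_\theta\ \nu\bigl(h\notin\mathcal A,\ |h-\theta|\le d\bigr)\le\chi.$$
Indeed, otherwise compactness would give a value outside $\mathcal A$ with mass at least $\chi$.

Call a pool *exceptional* if the value of some offspring is outside $\mathcal A$ and within $d$ of the value of another member. Offspring are independent given their parents. So a pool is exceptional with conditional probability at most $2\mu^2\|\alpha\|_\infty\chi$.

Call generation $t$ a *slip* if $0<m_{t-1}-m_t\le d$ and both values are outside $\mathcal A$. At a slip, both values occur in $Z_{t-1}$, and $m_{t-1}$ does not occur in $X_t$. Let $s<t$ be the last time before $t$ at which $X_s$ does not contain both values. It exists because $X_0$ is uniform. Both values occur in $Z_s$, so $Z_s$ is exceptional.

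The time $s$ and the pair of values determine $t$: it is the first time after $s$ at which the population does not contain both. A pool contains fewer than $2\mu^2$ pairs. So the number $J$ of slips up to time $C\ell$ is at most $2\mu^2$ times the number of exceptional pools in these generations. Choosing $\chi$ small enough, we obtain
$$\mathrm P(Jd\ge\zeta)\le2^{C\ell}\bigl(2\mu^2\|\alpha\|_\infty\chi\bigr)^{\zeta\ell/(2\mu^2M)}\le e^{-c^*\ell}.\tag{14}$$

*The ancestral line.* Fix $t\le C\ell$. The ancestors of $\beta(X_t)$ almost surely form a path $a=\gamma_0,\dots,\gamma_t=\beta(X_t)$, where $\gamma_s$ is a member of $X_s$. Take a shortest subsequence $0=s_0<\dots<s_r=t$ along which it is still a path. This subsequence has at most two points in each of $Q_1,\dots,Q_q$, so $r<2q$. The numbers $m_{s_j}$ form a ceiling of it. We bound the cost of this ceiling.

The descent from $m_{s_{j-1}}$ to $m_{s_j}$ is covered by the intervals $[m_s,m_{s-1}]$ with $s_{j-1}<s\le s_j$ and $m_s<m_{s-1}$. If such a generation $s$ is not heavy, its interval has length at most $d/\mu$, by (3). It is then either a slip, or its interval lies within $d/\mu$ of $\mathcal A$. Writing $J_j$ for the number of slips in $(s_{j-1},s_j]$, we obtain
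$$\mu(m_{s_{j-1}}-m_{s_j})^+\le\sum_{\substack{s_{j-1}<s\le s_j\\ s\text{ heavy}}}\mu(m_{s-1}-m_s)^++J_jd+2|\mathcal A|d.$$

If generation $s_j$ is not heavy, then $m_{s_j}-h(\gamma_{s_j})\le d$. If it is heavy, this term and the descent term of that generation add up to at most $V_{s_j}$, by (3). Summing over $j$ gives
$$c(a,\beta(X_t))\le\Sigma+Jd+2q(2|\mathcal A|+1)d.$$

The last term is less than $\zeta$ for large $\ell$. By (13) and (14), the left-hand side of (12) is at most $2e^{-\ell(v-(3+c^*)\zeta)}$. This proves (12).

### B.2. Times of order $e^{\eta\ell}$

Fix again a small $\zeta>0$. Since $c$ is uniformly continuous, there are open sets $N_r\supseteq K\cap Q_r$, $r\le q$, with $c\le\zeta$ on $N_r\times N_r$. Let $N$ be their union.

Every point of the compact set $E\setminus N$ has a strictly better neighbor. By Assumption 1 and compactness, there are $\rho,p>0$ such that each $b\notin N$ produces an offspring of value at least $h(b)+\rho$ with probability at least $p$. All draws pick a given best member of the pool with probability at least $\Gamma^{-1}$. Hence, from any population and under any pressures, the chain is in $\mathcal U(N)$ at one of the next $\lfloor\Delta/\rho\rfloor+2$ times with probability bounded below.

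Let $n_0=0$, and let $n_1<n_2<\cdots$ be the positive times at which the chain is in $\mathcal U(N)$. Write $X_{n_k}=\bar a_k$. We can choose $C$ such that, for large $\ell$,
$$\mathrm P(n_{k+1}-n_k>C\ell)\le e^{-(c^*+1)\ell}.$$
Put
$$\xi_k=\max\{c(a_k,\beta(X_t)):n_k\le t\le\min(n_{k+1},n_k+C\ell)\}.$$
This variable is at most $c^*$ and is determined at time $n_{k+1}$. Integrating (12), with $\zeta/2$ in place of $\varepsilon$, shows that for large $\ell$ the conditional expectation of $e^{\ell\xi_k}$ given the history at time $n_k$ is at most $e^{\zeta\ell}$.

Suppose that $n_{k+1}-n_k\le C\ell$ for all $k\le e^{\eta\ell}$. Let $t\le e^{\eta\ell}$, with $n_k\le t<n_{k+1}$. Label each of $a_1,\dots,a_k$ by one of the sets $N_1,\dots,N_q$ containing it. Put $k_0=0$. While $k_j<k$, let $k_{j+1}$ be the last index up to $k$ with the same label as $k_j+1$. No label is used twice, so this ends with $k_r=k$ for some $r\le q$. By the triangle inequality,
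$$c(a,\beta(X_t))\le\xi_{k_0}+\dots+\xi_{k_r}+q\zeta.$$

There are at most $(e^{\eta\ell}+1)^q$ possible sets of indices. For each fixed set, successive conditioning bounds the expectation of $\exp(\ell\sum_j\xi_{k_j})$ by $e^{(q+1)\zeta\ell}$. The probability in Lemma 4 is therefore at most
$$(e^{\eta\ell}+1)^q\,e^{-\ell(v-(2q+1)\zeta)}+(e^{\eta\ell}+1)\,e^{-(c^*+1)\ell}.$$
Taking $\eta=\zeta$ small enough completes the proof. ∎
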